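# A Convexity Proof of the Class-Imbalance Dichotomy in Robust Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural error of an optimal adversarial classifier need not be largest when the classes are balanced. For binary Gaussian mixtures, Mousavi Hosseini, Abouei and Rohban (2021) proved that this error, as a function of the class prior, has either one central peak or two symmetric peaks. They proved the same for its gap with the Bayes error, and found the exact condition separating the two shapes. We give a short, self-contained proof of their full theorem. After division by a positive factor, the second derivatives of both curves are strictly convex functions of the squared log-odds, and the mean value theorem then determines their shapes. This removes the case analysis and the tail estimates of the original proof. We also recover their $\Theta(\epsilon^2)$ bounds on the balanced gap by estimating one angle.

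## 1. Introduction

Classifiers trained to resist adversarial perturbations (Madry et al., 2018) usually lose accuracy on clean inputs. Tsipras et al. (2019) showed that the data distribution itself can force such a loss, whatever the training algorithm.

Gaussian mixtures allow the loss to be computed exactly. Bhagoji et al. (2019) found the optimal adversarial classifier for balanced classes, and Dan et al. (2020) put it in the form used here. Dobriban et al. (2020) treated unequal priors and identified imbalance as a cause of the tradeoff. Hu et al. (2023) separated the effect of robustness into a change of direction and a change of norm of the classifier, and studied the resulting disparity between the two classes.

Our starting point is the work of Mousavi Hosseini et al. (2021). Their Theorem 4 describes the whole dependence of the natural risk, and of its gap with the Bayes risk, on the prior. Their proof, the only one we know of, uses six lemmas. After computing a second derivative, it studies a logarithmic auxiliary function in three parameter ranges, with a different argument in each (their Lemma 13). It then shows by limits and tail comparisons that each curve eventually decreases (their Lemmas 14 and 15). Finally, it counts inflection points separately for the risk and the gap.

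We keep their second-derivative computation, which we rederive, and replace everything after it. The key step is to divide by a hyperbolic cosine and use the *square* of the log-odds as the variable. What remains is strictly convex for all parameter values, because $\tanh(s)/s$ decreases. At the endpoint we need only that both curves are nonnegative and tend to zero. One argument then covers both curves, including the cases of equality in the two conditions. One ingredient, the concavity of $\ln\cosh\sqrt u$, is familiar from the variational bound of Jaakkola and Jordan (2000). We prove it along with everything else that we use.

## 2. Preliminaries and Notation

We write $\Phi$ and $\phi$ for the standard Gaussian CDF and density, and $\|v\|_A=\sqrt{v^TAv}$. Fix a nonzero $\mu\in\mathbb R^n$ and a positive-definite $\Sigma$. For a prior $\pi\in(0,1)$, let

$$t=\ln\frac{\pi}{1-\pi},\qquad m=\|\mu\|_{\Sigma^{-1}}.$$

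**Definition 1.** In the $(\mu,\Sigma,\pi)$-*binary Gaussian mixture*, the label $y\in\{-1,+1\}$ equals $+1$ with probability $\pi$, and $x\mid y\sim\mathcal N(y\mu,\Sigma)$.

The *natural risk* of a classifier $g$ is $\mathbb P[g(x)\ne y]$. Its *adversarial risk* is the probability that $g(x')\neq y$ for some $x'$ with $\|x'-x\|_\infty\le\epsilon$. The posterior log-odds equal $2\langle\Sigma^{-1}\mu,x\rangle+t$. Their sign is therefore the Bayes classifier, which is the unique minimizer of the natural risk up to null sets.

Let $B(\pi)$ be the Bayes risk and $R(\pi)$ the natural risk of the classifier that minimizes the adversarial risk. The *gap* is

$$G(\pi)=R(\pi)-B(\pi)\ge0.$$

As in Mousavi Hosseini et al. (2021), we assume $\epsilon<\|\mu\|_\infty$. We also take $\epsilon>0$. When $\epsilon=0$, the gap is identically zero and $R=B$ is strictly concave by (9) below.

**Definition 2.** Let $f:(0,1)\to\mathbb R$ be *symmetric*, meaning $f(\pi)=f(1-\pi)$. It is *standard* if it strictly decreases on $[\frac12,1)$. It is *surprising* if, for some $\pi^*\in(\frac12,1)$, it strictly increases on $[\frac12,\pi^*]$ and strictly decreases on $[\pi^*,1)$.

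The names are those of Mousavi Hosseini et al. (2021). A surprising function has exactly three local extrema: a minimum at $\frac12$ and global maxima at $\pi^*$ and $1-\pi^*$.

## 3. Warm-up: A Criterion for One or Two Peaks

The curvature of a symmetric function at $\frac12$ normally gives only local information. The following proposition, proved in Appendix A, describes a situation in which it determines the global shape.

**Proposition 3.** *Let $f\ge0$ be a symmetric $C^2$ function on $(0,1)$ with $f(\pi)\to0$ as $\pi\to1$. Suppose that $\operatorname{sign}f''(\pi)=\operatorname{sign}h(t^2)$ for all $\pi$, where $h$ is strictly convex on $[0,\infty)$. Then $f$ is surprising if $h(0)>0$, and standard otherwise.*

## 4. The Tradeoff for Binary Gaussian Mixtures

We first recall the optimal adversarial classifier (Bhagoji et al., 2019; Dan et al., 2020), with general priors as in Mousavi Hosseini et al. (2021). Appendix B contains a proof. Define

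$$z^*=\operatorname*{arg\,min}_{\|z\|_\infty\le1}\|\mu-\epsilon z\|^2_{\Sigma^{-1}},\qquad \nu=\mu-\epsilon z^*,\qquad w=\Sigma^{-1}\nu. \tag{1}$$

These do not depend on $\pi$, and $w\neq0$ because $\epsilon<\|\mu\|_\infty$.

**Proposition 4.** *We have $\langle w,z^*\rangle=\|w\|_1$. The classifier $\operatorname{sign}(2\langle w,x\rangle+t)$ minimizes the adversarial risk, and every minimizer agrees with it almost everywhere.*

### 4.1. Class Imbalance

We now state the main theorem. Appendix C proves it by checking that $R$ and $G$ satisfy the hypotheses of Proposition 3.

**Theorem 5** (Mousavi Hosseini et al., 2021, Theorem 4). *Let $c=2\langle\mu,\Sigma^{-1}\nu\rangle$ and $d=2\|\nu\|_{\Sigma^{-1}}$. The risk $R$ is surprising if*

$$c>d^2, \tag{2}$$

*and standard otherwise. The gap $G$ is surprising if*

$$\frac2d\Big(\frac{c}{d^2}-1\Big)e^{-c^2/(2d^2)}>-\frac{e^{-m^2/2}}{2m}, \tag{3}$$

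*and standard otherwise.*

*Remark.* Mousavi Hosseini et al. (2021) expected, without a general proof, that a large enough budget below $\|\mu\|_\infty$ produces the surprising regime. This is true. Proposition 4 gives

$$d^2=4\langle w,\mu-\epsilon z^*\rangle=2c-4\epsilon\|w\|_1. \tag{4}$$

Since $c\le2\|\mu\|_\infty\|w\|_1$, it follows that $c-d^2\ge2(2\epsilon-\|\mu\|_\infty)\|w\|_1$. Hence both curves are surprising whenever $\epsilon>\|\mu\|_\infty/2$, for every $\mu$ and $\Sigma$.

### 4.2. Bounds on the Balanced Gap

At $\pi=\frac12$, the gap depends only on $m$ and on the angle between $\mu$ and $\nu$ in the $\Sigma^{-1}$ inner product. Estimating this angle, as we do in Appendix D, recovers Theorem 6 of Mousavi Hosseini et al. (2021). This result is independent of Theorem 5.

**Theorem 6.** *Let $\sigma=\operatorname{sign}(\Sigma^{-1}\mu)$, $L=\|\Sigma^{-1}\mu\|_1$ and $C=\|\sigma\|^2_{\Sigma^{-1}}-L^2/m^2$. If $2\epsilon L\le m^2$ and $2\epsilon\sqrt C\le m$, then*

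$$G(\tfrac12)\le\Phi\Big(-m+\frac{2C\epsilon^2}{m}\Big)-\Phi(-m)\le\frac{2\phi(m/2)\,C\epsilon^2}{m}.$$

*If in addition $\Sigma$ is diagonal and $\min_i|\mu_i|\ge\epsilon$, then*

$$G(\tfrac12)\ge\frac{\phi(m)\,C\epsilon^2}{2m}.$$

*Remark.* The original lower bound has $3m$ in the denominator in place of $2m$.

## 5. Conclusion

The two regimes of the natural risk and of the gap have a common cause: the normalized second derivative is strictly convex in the squared log-odds. This forces every critical point other than $\frac12$ to be a maximum, so the curvature at $\frac12$ decides the whole shape. Proposition 3 makes no Gaussian assumption, and it would be interesting to find other mixtures to which it applies.

# Appendices

## A. Proof of Proposition 3

Extend $f$ continuously by $f(1)=0$. Symmetry gives $f'(\frac12)=0$.

Suppose that $f'(q)=0$ for some $q\in(\frac12,1)$. By Rolle's theorem, $f''(p)=0$ for some $p\in(\frac12,q)$. Since $f(1)\le f(q)$, the mean value theorem gives a point of $(q,1)$ at which $f'\le0=f'(q)$. A second application gives $r\in(q,1)$ with $f''(r)\le0$.

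A strictly convex function that is zero at one point and nonpositive at a later point is negative between them and positive before them. As $t^2$ strictly increases with $\pi$ on $[\frac12,1)$ and $\frac12<p<q<r$, we obtain

$$f''(q)<0\qquad\text{and}\qquad h(0)>0.$$

Thus $f'$ passes from positive to negative at each of its zeros in $(\frac12,1)$, so it has at most one. If it has one, then $f$ is surprising and $h(0)>0$. If it has none, then $f$ is strictly monotone on $[\frac12,1]$, and it decreases because $f(1)\le f(\frac12)$. In that case $f$ is standard, and its maximum at $\frac12$ forces $h(0)\le0$. ∎

## B. Proof of Proposition 4

We use the shifting argument of Dan et al. (2020). First-order optimality in (1) says that $\langle w,z-z^*\rangle\le0$ whenever $\|z\|_\infty\le1$. Hence $\langle w,z^*\rangle=\|w\|_1$.

The perturbation $x'=x-\epsilon yz^*$ is admissible, and it turns the $(\mu,\Sigma,\pi)$-mixture into the $(\nu,\Sigma,\pi)$-mixture. So the adversarial risk of any classifier is at least its natural risk on the latter mixture. That natural risk is minimized, uniquely up to null sets, by $\operatorname{sign}(2\langle w,x\rangle+t)$. For this classifier the two risks are equal, because the chosen perturbation minimizes $y\langle w,x'\rangle$ over all admissible $x'$. ∎

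## C. Proof of Theorem 5

Given $y$, the score $2\langle w,x\rangle+t$ has distribution $\mathcal N(yc+t,d^2)$. Therefore

$$R(\pi)=F(\pi)+F(1-\pi),\qquad F(\pi)=\pi\,\Phi\Big(-\frac{c+t}{d}\Big). \tag{5}$$

The same formula with $(c,d)$ replaced by $(2m^2,2m)$ gives $B$. So $R$ and $G$ are smooth and symmetric, and $0\le G\le R\to0$ as $\pi\to1$. To apply Proposition 3, it remains to find $h$.

### C.1. The Second Derivatives

Put $a=c/d^2-\frac12$, which is positive by (4). Using $t'=1/(\pi(1-\pi))$ and $\phi'(s)=-s\phi(s)$, we find

$$F'=\Phi\Big(-\frac{c+t}{d}\Big)-\frac{\phi\big(\frac{c+t}{d}\big)}{d(1-\pi)},\qquad F''=\frac{\phi\big(\frac{c+t}{d}\big)}{d^3\pi(1-\pi)^2}\,(c-d^2+t). \tag{6}$$

Expanding the square in $\phi$ and writing $\pi(1-\pi)^2=(\pi(1-\pi))^{3/2}e^{-t/2}$ gives

$$F''=\omega\,e^{-at}(c-d^2+t),\qquad \omega=\frac{\phi(c/d)\,e^{-t^2/(2d^2)}}{d^3(\pi(1-\pi))^{3/2}}>0. \tag{7}$$

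The reflection $\pi\mapsto1-\pi$ fixes $\omega$ and negates $t$, so

$$R''=2\omega\cosh(at)\,\big(c-d^2-t\tanh(at)\big). \tag{8}$$

This computation also holds for the parameters $(2m^2,2m)$, where $a$ becomes $0$. It then reads

$$B''=-\frac{\phi(m)\,e^{-t^2/(8m^2)}}{2m\,(\pi(1-\pi))^{3/2}}. \tag{9}$$

Dividing $R''$ and $G''=R''-B''$ by the positive factor $2\omega\cosh(at)$ leaves $h_R(t^2)$ and $h_G(t^2)$, where

$$h_R(u)=c-d^2-\sqrt u\tanh(a\sqrt u),$$

$$h_G(u)=h_R(u)+K\exp\big(bu-\ln\cosh(a\sqrt u)\big),$$

with constants $K=\dfrac{d^3\phi(m)}{4m\,\phi(c/d)}>0$ and $b=\dfrac1{2d^2}-\dfrac1{8m^2}$.

### C.2. Convexity

With $s=a\sqrt u>0$, differentiation in $u$ gives

$$\big(\sqrt u\tanh(a\sqrt u)\big)'=\frac a2\Big(\frac{\tanh s}{s}+\operatorname{sech}^2s\Big),\qquad \big(\ln\cosh(a\sqrt u)\big)'=\frac{a^2}{2}\cdot\frac{\tanh s}{s}.$$

The function $\operatorname{sech}^2s$ strictly decreases, and so does its average over $[0,s]$, which is $\tanh(s)/s$. Both differentiated functions are therefore strictly concave on $[0,\infty)$. Hence $h_R$ is strictly convex. So is $h_G$, because the exponential of a convex function is convex.

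By Proposition 3, $R$ is surprising if $h_R(0)=c-d^2>0$, and standard otherwise. Likewise, $G$ is surprising if $h_G(0)=c-d^2+K>0$, and standard otherwise. The first inequality is (2). The second, multiplied by $2e^{-c^2/(2d^2)}/d^3$, is (3). ∎

## D. Proof of Theorem 6

Measure lengths and angles in the inner product defined by $\Sigma^{-1}$, and let $\theta$ be the angle between $\mu$ and $\nu$. Then $c/d=m\cos\theta$, so (5) gives

$$G(\tfrac12)=\Phi\big(-m+m(1-\cos\theta)\big)-\Phi(-m). \tag{10}$$

For a vector $v$, let $v_\parallel$ be its signed component along $\mu$, and let $v_\perp$ be the length of its orthogonal component. Then $\sigma_\parallel=L/m$ and $\sigma_\perp=\sqrt C$.

As in the original proof, we compare $\nu$ with $\tilde\nu=\mu-\epsilon\sigma$. Hölder's inequality gives $\langle z^*,\Sigma^{-1}\mu\rangle\le L$, so

$$\nu_\parallel\ge\tilde\nu_\parallel=m-\epsilon L/m\ge m/2.$$

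By (1), $\nu$ is no longer than $\tilde\nu$, and hence $\nu_\perp\le\tilde\nu_\perp=\epsilon\sqrt C$. Thus $\theta$ is acute and $\theta\le\tan\theta\le2\epsilon\sqrt C/m$. It follows that

$$m(1-\cos\theta)\le\frac{m\theta^2}{2}\le\frac{2C\epsilon^2}{m}\le\frac m2.$$

Both upper bounds now follow from (10), since $\phi\le\phi(m/2)$ on $[-m,-m/2]$.

Suppose next that $\Sigma$ is diagonal and $\min_i|\mu_i|\ge\epsilon$. Minimizing (1) one coordinate at a time gives $z^*=\sigma$, so $\nu_\perp=\epsilon\sqrt C$. Also $\|\nu\|_{\Sigma^{-1}}\le m$, because $z=0$ is feasible. Therefore

$$m(1-\cos\theta)\ge\frac m2\sin^2\theta\ge\frac{C\epsilon^2}{2m}.$$

The lower bound follows from (10), since $\phi\ge\phi(m)$ on $[-m,0]$. ∎
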